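# Some bounds on the size of systematic subcodes of perfect codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a systematic code a perfect single-error-correcting code must contain. For every prime power $q$ and all sufficiently large $m$, we construct a $q$-ary perfect code of length $n=(q^m-1)/(q-1)$ whose systematic subcodes all have dimension less than $n-n/m^{2\log_2 q}$, although the code has $q^{n-m}$ words. For fixed $q$, the largest possible loss of dimension is therefore $n^{1-o(1)}$, whereas the known results on non-systematic perfect codes give a loss of one. In the other direction, every sufficiently long binary perfect single-error-correcting code contains a systematic code of dimension $\lfloor 0.646\,n\rfloor$. We also show that a bound of Bellini, Guerrini and Sala holds without its systematic-embedding hypothesis.

## 1 Introduction

A linear code with $q^k$ words has $k$ coordinates on which every possible pattern appears. A non-linear code need not have them, but it may still contain a large systematic code. Bellini, Guerrini and Sala [BGS12] call a code $C$ **systematic-embedding** if it contains a systematic code of dimension $\lfloor\log_q|C|\rfloor$. Their Bound $\mathcal A$ on $A_q(n,d)$ assumes that some optimal code has this property, and they point to classical families of optimal codes that do. This suggests a quantitative question: *how far from systematic-embedding can an optimal code be?* We call the **gap** of $C$ the difference between $\lfloor\log_q|C|\rfloor$ and the largest dimension of a systematic subcode.

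In this paper we study the gap of **perfect codes**, by which we always mean perfect single-error-correcting codes. These have length $n=(q^m-1)/(q-1)$ and are optimal.

It is known that their gap can be positive. Non-systematic binary perfect codes were found by Avgustinovich and Solov'eva [AS96] for $m\ge 8$ and by Phelps and LeVan [PL99] for all $m\geq4$. Those of length $15$ are classified in [OPP10]. Malyugin constructed examples over all finite fields [Mal09] and studied an affine variant [Mal12]. These results say that the gap can be at least $1$, and we know of no larger lower bound in the literature.

On the other side, Delsarte's theory [Del73] shows that every perfect code contains a systematic code of dimension $q^{m-1}-1$. For $q=2$ this is about $n/2$, which is also what Sauer's lemma [Sau72] gives. Indeed, in the binary case the largest dimension of a systematic subcode is the VC dimension, studied in [HWS18] for codes of positive relative distance.

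Our main result (Bound $\mathcal C$) is that, for fixed $q$ and large $m$, some perfect code has gap greater than $n/m^{2\log_2q}-m$. So an optimal binary code can be $2^{\Omega(n/\log^2n)}$ times larger than each of its systematic subcodes. The proof rests on a switching criterion, presented in Section 3, and is completed in Section 4.

As in [AS96], we replace disjoint pieces of a Hamming code. The pieces are unions of the components of [Phe84], [Kro00] and [HK10]. The new point is to use one piece for each of a nearly exponential number of coordinate sets, and to choose its direction by linear hashing. For this we adapt a potential argument of Jaber, Kumar and Zuckerman [JKZ25].

In Section 5 we improve the asymptotic binary lower bound from $n/2$ to $0.646\,n$ (Bound $\mathcal D$). In Section 6 we show that Bound $\mathcal A$ does not need systematic subcodes at all. Numerical examples are in Section 7. Background on codes can be found in [HP03].

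## 2 Preliminaries

Let $q$ be a prime power and $\mathbb F=\mathbb F_q$. A **code** is a non-empty subset of $\mathbb F^n$. We write $\mathrm d$ and $\mathrm{wt}$ for Hamming distance and weight, and $B(l,n)$ for the set of words of weight at most $l$. The largest size of a code of length $n$ and distance at least $d$ is $A_q(n,d)$.

For $D\subseteq\mathbb F^n$, let $N(D)$ be the union of the balls of radius $1$ centered in $D$. A code is **perfect** if the balls of radius $1$ centered in its words partition $\mathbb F^n$.

**Definition 2.1.** A set $S$ of coordinates is **full** for $C$ if the projection of $C$ on $S$ is surjective. We denote by $\operatorname{sys}(C)$ the largest size of a full set. The **gap** of $C$ is
$$\Delta(C)=\lfloor\log_q|C|\rfloor-\operatorname{sys}(C).$$

Choosing one codeword for each pattern on a full set $S$ gives a systematic code with information set $S$. So $\operatorname{sys}(C)$ is the largest dimension of a systematic subcode. Up to a permutation of coordinates, $C$ is systematic-embedding exactly when $\Delta(C)=0$.

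For a set $T$ of coordinates, let $\mathbb F^T$ be the space of words with support in $T$. A **$T$-face** is a coset $x+\mathbb F^T$. The complement of $T$ is full exactly when every $T$-face meets $C$. Since subsets of full sets are full, we obtain the following.

**Lemma 2.2.** *We have $\operatorname{sys}(C)<n-t$ if and only if, for every set $T$ of $t$ coordinates, some $T$-face is disjoint from $C$.*

Except in Section 6, we take $m\geq2$, $V=\mathbb F^m$ and $n=(q^m-1)/(q-1)$. We index the coordinates by a set $P\subset V$ containing one non-zero vector from each one-dimensional subspace. The **Hamming code** is
$$H=\Big\{x\in\mathbb F^n \;\Big|\; \sum_{p\in P}x_p\,p=0\Big\}.$$
It is perfect. Every perfect code of length $n$ has $q^{n-m}=A_q(n,3)$ words.

## 3 A first result on switching

Let $L$ be a proper subspace of $V$, of dimension $s$. There are $(q^{m-s}-1)/(q-1)$ subspaces $U\supset L$ of dimension $s+1$. The **block** of such a $U$ is $P\cap(U\setminus L)$, and the blocks partition $P\setminus L$. We define
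$$\pi_L:\mathbb F^n\longrightarrow\bigoplus_U U/L,\qquad \pi_L(x)_U=\sum_{p\in P\cap(U\setminus L)}x_p\,p+L .$$
This map is linear and surjective, so
$$\dim\ker\pi_L=n-\frac{q^{m-s}-1}{q-1}.\tag{1}$$

**Lemma 3.1.** *If $L\subseteq M$ are proper subspaces of $V$, then $\ker\pi_L\subseteq\ker\pi_M$.*

*Proof.* Let $U'\supset M$ have dimension $\dim M+1$. If $p\in U'\setminus M$, then $U=L+\langle p\rangle$ satisfies $U\subseteq U'$ and $U\cap M=L$. Hence each block for $M$ is a disjoint union of blocks for $L$. If $\pi_L(x)=0$, the sum of the $x_pp$ over each block for $L$ lies in $L\subseteq M$. Therefore $\pi_M(x)=0$. ∎

An **$L$-labelling** is a map $h:P\to V$ whose values are pairwise linearly independent and satisfy $h(p)-p\in L$ for all $p$. For such an $h$ and for $a\in L$, we put
$$H(h,a)=\Big\{x\in\mathbb F^n\;\Big|\;\sum_{p\in P}x_p\,h(p)=a\Big\}.$$
This is a coset of a code equivalent to $H$, so it is perfect. The next lemma is a form of the combining construction of [Kro00] and [HK10].

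**Lemma 3.2.** *Let $h$ be an $L$-labelling, let $a\in L$, and let $W$ be a union of cosets of $\ker\pi_L$. Then*
$$N(H\cap W)=N(H(h,a)\cap W).$$

*Proof.* Let $y\in\mathbb F^n$. We can write uniquely $y=c+e=c'+e'$, where $c\in H$, $c'\in H(h,a)$, and $e,e'$ have weight at most $1$. Modulo $L$ we have
$$\sum e_pp=\sum y_pp\equiv\sum y_ph(p)=a+\sum e'_ph(p)\equiv\sum e'_pp .$$
For a word $e$ of weight at most $1$, the value $\pi_L(e)$ depends only on the class of $z=\sum e_pp$ modulo $L$. Indeed, it is zero if $z\in L$. Otherwise its only non-zero component is $z+L$, in position $U=L+\langle z\rangle$.

Thus $\pi_L(e)=\pi_L(e')$, and so $\pi_L(c)=\pi_L(c')$. It follows that $c\in W$ if and only if $c'\in W$, which is the claim. ∎

**Definition 3.3.** For non-empty $T\subseteq P$, let $X_T=\{\lambda p\mid\lambda\in\mathbb F,\ p\in T\}$. A proper subspace $L$ of dimension $s\ge1$ is **suitable** for $T$ if every coset of $L$ contains at most $q^{s-1}$ vectors of $X_T$.

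**Lemma 3.4.** *Let $L$ be suitable for $T$ and let $x\in\mathbb F^n$. Then there are an $L$-labelling $h$ and $a\in L$ such that $H(h,a)$ is disjoint from $x+\mathbb F^T$.*

*Proof.* Let $\varphi:V\to\mathbb F$ be linear and non-zero on $L$. Every coset of $L$ contains exactly $q^{s-1}$ vectors of $\ker\varphi$. We construct $h$ with $h(T)\subseteq\ker\varphi$.

Consider the block of a subspace $U$, and fix a coset $Z\ne L$ of $L$ inside $U$. Each $p$ in the block can be written uniquely as $\lambda_pz_p$ with $\lambda_p\ne0$ and $z_p\in Z$. The map $p\mapsto z_p$ is a bijection from the block to $Z$, and $z_p\in X_T$ when $p\in T$. Since $L$ is suitable, some permutation $\rho$ of $Z$ sends $X_T\cap Z$ into $\ker\varphi$. On this block we set $h(p)=\lambda_p\rho(z_p)$.

It remains to define $h$ on $P\cap L$. We have $1+(q-1)|T\cap L|=|X_T\cap L|\le q^{s-1}$, so
$$|T\cap L|\le\frac{q^{s-1}-1}{q-1}=|P\cap L\cap\ker\varphi| .$$
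We let $h$ act on $P\cap L$ as a permutation sending $T\cap L$ into $\ker\varphi$.

By construction $h(p)-p\in L$ for all $p$, and $\langle p\rangle\mapsto\langle h(p)\rangle$ permutes the one-dimensional subspaces. So $h$ is an $L$-labelling. As $h(T)\subseteq\ker\varphi$, the function $y\mapsto\varphi(\sum y_ph(p))$ is constant on $x+\mathbb F^T$. We choose $a\in L$ with $\varphi(a)$ different from this constant. ∎

Lemma 3.4 empties one face. The following theorem shows that we can empty one face for every $T$ at the same time.

**Theorem 3.5.** *Let $1\le s<m/2$, $1\le t\le n$ and $\nu=(q^{m-2s}-1)/(q-1)$. Suppose that*

*(i) every set of $t$ coordinates has a suitable subspace of dimension $s$;*

*(ii) $\binom nt q^{2t}\le q^{\nu}$.*

*Then there is a perfect code $C\subseteq\mathbb F^n$ with $\operatorname{sys}(C)<n-t$.*

*Proof.* We number the $t$-subsets of $P$ as $T_1,\dots,T_J$, where $J=\binom nt$. Let $L_i$ be a subspace of dimension $s$ suitable for $T_i$, and put
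$$R_i=\mathbb F^{T_i}+\ker\pi_{L_i}.$$
For $i\ne j$, the subspace $M=L_i+L_j$ has dimension at most $2s<m$. By Lemma 3.1 we have $R_i+R_j\subseteq\mathbb F^{T_i\cup T_j}+\ker\pi_M$. Then (1) gives
$$|R_i+R_j|\le q^{\,n+2t-\nu}.\tag{2}$$

We now choose words $x_1,\dots,x_J$ in turn, with
$$x_j\notin\bigcup_{i<j}(x_i+R_i+R_j).$$
This is possible, because by (2) and (ii) the union has at most $(J-1)q^{n+2t-\nu}<q^n$ elements. With this choice, the sets $W_i=x_i+R_i$ are pairwise disjoint.

By Lemma 3.4 there is a code $H_i=H(h_i,a_i)$, with $h_i$ an $L_i$-labelling and $a_i\in L_i$, which is disjoint from $x_i+\mathbb F^{T_i}$. We define
$$C_0=H\setminus\bigcup_iW_i,\qquad C=C_0\cup\bigcup_i(H_i\cap W_i).$$

Since $H$ is perfect, the sets $N(C_0),N(H\cap W_1),\dots,N(H\cap W_J)$ partition $\mathbb F^n$. Each $W_i$ is a union of cosets of $\ker\pi_{L_i}$, so Lemma 3.2 gives $N(H\cap W_i)=N(H_i\cap W_i)$. The balls of radius $1$ centered in $H_i\cap W_i$ are pairwise disjoint, because $H_i$ is perfect, and the same holds for $C_0$. Hence $C$ is perfect.

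Finally, the face $x_i+\mathbb F^{T_i}$ lies in $W_i$, and $C\cap W_i=H_i\cap W_i$. So this face is disjoint from $C$, and Lemma 2.2 applies. ∎

## 4 Perfect codes with a nearly linear gap

Condition (ii) asks for a small $s$, so we need suitable subspaces of low dimension. For $q=2$, the proof of the next lemma is the potential argument of [JKZ25, Lemma 3 and Theorem 6]. For larger $q$ the points of a random line are only pairwise independent, and we compensate by lowering the base of the potential at each step.

**Lemma 4.1.** *Let $X\subseteq V$ be non-empty, $\tau=|X|/q^m$ and $1\le s<m$. If*
$$(2^q\tau)^{2^s}\le q^{-qm},\tag{3}$$
*then there is a subspace of dimension $s$ whose cosets all contain fewer than $q^{s-1}$ vectors of $X$.*

*Proof.* For a subspace $L$ and a real number $\beta\ge1$, we put
$$\ell_L(z)=|X\cap(z+L)|,\qquad\Phi(L,\beta)=\frac1{q^m}\sum_{z\in V}\beta^{\ell_L(z)} .$$
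We claim that for every $L\neq V$ there is $v\notin L$ with
$$\Phi(L+\langle v\rangle,\beta)\le\Phi(L,\beta^{q/2})^2.\tag{4}$$

For $v\notin L$ we have $\ell_{L+\langle v\rangle}(z)=\sum_{\lambda\in\mathbb F}\ell_L(z+\lambda v)$. This sum is the average, over all pairs $\lambda\ne\mu$, of $\frac q2\big(\ell_L(z+\lambda v)+\ell_L(z+\mu v)\big)$. Writing $G(z)=\beta^{q\ell_L(z)/2}$, convexity gives
$$\beta^{\ell_{L+\langle v\rangle}(z)}\le\frac1{q(q-1)}\sum_{\lambda\ne\mu}G(z+\lambda v)\,G(z+\mu v).\tag{5}$$

Let $G_1,\dots,G_K$ be the values of $G$ on the $K$ cosets of $L$. Take $z$ uniformly in $V$ and, independently, $v$ uniformly in $V\setminus L$. For $\lambda\ne\mu$, the cosets of $z+\lambda v$ and $z+\mu v$ form a uniformly distributed ordered pair of distinct cosets. So each product in (5) has mean
$$\frac{(\sum G_i)^2-\sum G_i^2}{K(K-1)}\le\Big(\frac1K\sum G_i\Big)^2=\Phi(L,\beta^{q/2})^2,$$
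where we used $\sum G_i^2\ge(\sum G_i)^2/K$. Therefore some $v$ satisfies (4).

Now let $\beta_i=\tau^{-(2/q)^i}$, so that $\beta_{i+1}^{q/2}=\beta_i$. We have $\Phi(\{0\},\beta_0)=2-\tau<2$. Applying (4) $s$ times, we obtain a subspace $L$ of dimension $s$ with $\Phi(L,\beta_s)<2^{2^s}$.

If $\ell_L(z)\ge q^{s-1}$ for some $z$, then
$$q^{-m}\tau^{-2^s/q}=q^{-m}\beta_s^{\,q^{s-1}}\le\Phi(L,\beta_s)<2^{2^s}.$$
Raising to the power $q$ contradicts (3). ∎

We can now prove our main result.

**Theorem 4.2 (Bound $\mathcal C$).** *Let $q$ be a prime power and $\gamma=2\log_2q$. There is $m_0(q)$ such that, for every $m\ge m_0(q)$, some perfect code $C$ over $\mathbb F_q$ of length $n=(q^m-1)/(q-1)$ satisfies*
$$\operatorname{sys}(C)<n-\frac n{m^\gamma}.$$
*In particular, $\Delta(C)>n/m^\gamma-m$.*

*Proof.* Throughout, $m$ is sufficiently large in terms of $q$. Let $t=\lfloor n/m^\gamma\rfloor$, and let $s$ be the least integer with
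$$2^s\ge\frac{qm}{\log_qm}.$$
Then $t\ge n/(2m^\gamma)\geq1$ and $1\le s<m/2$. We check the two conditions of Theorem 3.5.

As regards (i), let $|T|=t$. Since $\gamma\ge2$, the set $X_T$ has density
$$\tau=\frac{(q-1)t+1}{q^m}\le m^{-2}+q^{-m}\le\frac1{2^qm}.$$
Hence $(2^q\tau)^{2^s}\le m^{-2^s}\le q^{-qm}$, and Lemma 4.1 provides a suitable subspace of dimension $s$.

As regards (ii), the minimality of $s$ gives $q^{2s}=(2^s)^\gamma<(2qm/\log_qm)^\gamma$. Using $q^m>n\ge tm^\gamma$, we get
$$\nu\ge q^{m-2s-1}>\frac tq\Big(\frac{\log_qm}{2q}\Big)^{\gamma}.\tag{6}$$
On the other hand, $\binom nt\le(en/t)^t\le(2em^\gamma)^t$, so
$$\log_q\Big(\binom ntq^{2t}\Big)\le t\,\big(2+\log_q(2e)+\gamma\log_qm\big).\tag{7}$$
Since $\gamma\ge2$, the right-hand side of (6) exceeds that of (7) for large $m$.

Theorem 3.5 now gives a perfect code with $\operatorname{sys}(C)\le n-t-1<n-n/m^\gamma$. ∎

### 4.1 Binary case

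For $q=2$, Bound $\mathcal C$ reads $\operatorname{sys}(C)<n-n/\log_2^2(n+1)$. For moderate lengths, the choice $s=1$ gives an explicit statement.

**Corollary 4.3.** *Let $m\ge3$, $n=2^m-1$ and $t\geq1$. If*
$$\binom{t+1}2<n\qquad\text{and}\qquad t(m+2)-\log_2t!\le2^{m-2}-1,$$
*then some binary perfect code of length $n$ has gap at least $t+1-m$.*

*Proof.* The subspace $\{0,v\}$ is suitable for $T$ exactly when $v$ is not a sum of two distinct vectors of $T\cup\{0\}$. By the first inequality, such a non-zero $v$ exists. Since $\binom nt\le2^{mt}/t!$, the second inequality implies condition (ii) of Theorem 3.5 with $s=1$. ∎

## 5 A bound for all perfect codes

We now bound $\operatorname{sys}(C)$ from below. The description of the Fourier support used in the proof, and statement (a), are classical [Del73].

**Theorem 5.1 (Bound $\mathcal D$).** *Let $C$ be a perfect code of length $n=(q^m-1)/(q-1)$, let $w=q^{m-1}$ and let $0\le k\le n$. If*
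$$(q^m-1)(q-1)^w\binom kw^2<\binom nw,\tag{8}$$
*then $\operatorname{sys}(C)\ge k$. In particular:*

*(a) $\operatorname{sys}(C)\ge q^{m-1}-1$;*

*(b) if $q=2$ and $m$ is sufficiently large, then $\operatorname{sys}(C)\ge\lfloor0.646\,n\rfloor$.*

*Proof.* Fix a non-trivial additive character $\chi$ of $\mathbb F$ and put $\chi_u(x)=\chi(u\cdot x)$. We expand
$$f=q^m1_C-1=\sum_ua_u\chi_u .$$
Since $C$ is perfect, $f$ sums to zero on every ball of radius $1$. We also have $\sum_{e\in B(1,n)}\chi_u(e)=q^m-q\,\mathrm{wt}(u)$. Hence $a_u=0$ unless $\mathrm{wt}(u)=w$. By Parseval's identity, $\sum|a_u|^2=q^m-1$.

Suppose that a set $S$ of $k$ coordinates is not full, and let $T$ be its complement. Then some face $x+\mathbb F^T$ is disjoint from $C$. Averaging $f$ over this face gives
$$-1=\sum_{\operatorname{supp}u\subseteq S}a_u\chi_u(x).$$
At most $\binom kw(q-1)^w$ terms are non-zero, so the Cauchy–Schwarz inequality gives
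$$1\le\binom kw(q-1)^w\sum_{\operatorname{supp}u\subseteq S}|a_u|^2.\tag{9}$$

If $\operatorname{sys}(C)<k$, then (9) holds for every $k$-set $S$. A given set of size $w$ lies in a fraction $\binom kw/\binom nw$ of the $k$-sets. Averaging (9) over $S$ therefore contradicts (8).

For (a) we take $k=w-1$. For (b) we take $k=\lfloor\kappa n\rfloor$ with $\kappa=0.646$. Here $w=(n+1)/2$, and Stirling's formula gives $\binom nw=2^{n-o(n)}$ and $\binom kw=2^{\eta n+o(n)}$, where
$$\eta=\tfrac12+\kappa\log_2\kappa-(\kappa-\tfrac12)\log_2(\kappa-\tfrac12)<0.499 .$$
So (8) holds for large $m$. ∎

Let $\Delta_q(m)$ be the largest gap of a perfect code of length $n=(q^m-1)/(q-1)$. Since $n-q^{m-1}=(n-1)/q$, Bounds $\mathcal C$ and $\mathcal D$ give the following.

**Corollary 5.2.** *For fixed $q$ and sufficiently large $m$,*
$$\frac n{m^{2\log_2q}}-m<\Delta_q(m)\le\frac{n-1}q-m+1 .$$
*In particular, $\Delta_q(m)=n^{1-o(1)}$. For $q=2$ the upper bound can be replaced by $0.354\,n$.*

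## 6 Bound $\mathcal A$ for arbitrary codes

In this section $n$ is arbitrary. The proof of Bound $\mathcal A$ in [BGS12] uses a systematic subcode to find a codeword with a prescribed prefix. Averaging over all prefixes makes this step unnecessary. The argument is a variant of the shortening method of Zinoviev and Litsyn [ZL84] and of Laihonen and Litsyn [LL98]. We assume $2r<d$, which is needed for the ball in the denominator of (11) to be non-empty.

**Theorem 6.1.** *Let $1\le d\le n$, $0\le r\le t\le n-d$ and $2r<d$. Let $b_j$ be the largest size of a code of distance at least $d-2r$ contained in $B(j,n-t)$. Then*
$$A_q(n,d)\sum_{j=0}^r\binom tj(q-1)^j\,b_{r-j}\le q^tA_q(n-t,d-2r).\tag{10}$$
*If moreover $q^t\le A_q(n,d)$, then Bound $\mathcal A$ holds:*
$$A_q(n,d)\le\frac{q^t}{|B(r,t)|}\left(A_q(n-t,d-2r)-\frac{|B(r,n-t)|}{|B(d-2r-1,n-t)|}+1\right).\tag{11}$$

*Proof.* Let $C$ be a code attaining $A_q(n,d)$, and let $D_j\subseteq B(j,n-t)$ attain $b_j$. We split each word as $c=(\tilde c,\bar c)$, with $\tilde c\in\mathbb F^t$.

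Fix $z\in\mathbb F^t$. To each $c\in C$ with $j=\mathrm d(z,\tilde c)\le r$ we attach the set $\bar c+D_{r-j}$. If $c\neq c'$ have indices $j$ and $j'$, then $\mathrm d(\bar c,\bar c')\ge d-j-j'$. So the two attached sets are at distance at least
$$d-j-j'-(r-j)-(r-j')=d-2r\ge1 .$$
The attached sets are thus disjoint, and their union has at most $A_q(n-t,d-2r)$ words. Summing over all $z$ gives (10).

Now let $\theta=A_q(n,d)/q^t\ge1$. Since every $b_j\ge1$, the sum in (10) is at least $|B(r,t)|+b_r-1$. Hence
$$\theta\,|B(r,t)|\le A_q(n-t,d-2r)-\theta(b_r-1)\le A_q(n-t,d-2r)-b_r+1 .$$
By maximality, the balls of radius $d-2r-1$ centered in $D_r$ cover $B(r,n-t)$. So $b_r\ge|B(r,n-t)|/|B(d-2r-1,n-t)|$, and (11) follows. ∎

## 7 Numerical examples, remarks and conclusion

Table 1 lists some binary perfect codes given by Corollary 4.3. The conditions can be checked from $15!>2^{40}$, $30!>2^{107}$, $60!>2^{272}$ and $89!>2^{452}$.

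| $n$ | $n-m$ | $t$ | $\operatorname{sys}(C)$ at most | gap at least |
|---|---|---|---|---|
| 511 | 502 | 15 | 495 | 7 |
| 1023 | 1013 | 30 | 992 | 21 |
| 2047 | 2036 | 60 | 1986 | 50 |
| 4095 | 4083 | 89 | 4005 | 78 |

*Table 1. Some binary perfect codes with gap larger than one.*

Our codes have the parameters of Hamming codes, which are systematic. So Bound $\mathcal C$ concerns individual optimal codes, and does not give parameters for which all optimal codes have a large gap.

Bound $\mathcal D$ does not extend to codes of nearly optimal size. Delete from a binary perfect code all words of weight less than $n/2-n^{2/3}$. By Hoeffding's inequality we lose at most $2^ne^{-2n^{1/3}}$ words, a vanishing fraction of the code. No remaining word has more than $n/2+n^{2/3}$ zeros, so no full set is larger than this.

We have determined the exponent of $\Delta_q(m)$, but not its exact order. The logarithmic loss in Bound $\mathcal C$ comes from the factor $q^{2s}$ in Theorem 3.5, which we use to separate pieces switched along two different subspaces. We do not know whether there are binary perfect codes with gap proportional to $n$.
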